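\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{On the Round Complexity of Black-Box Approximate\\ Verification for Neural Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Checking every layer of a network up to a tolerance $\delta$ does not certify its output. We ask what \emph{any} protocol built from such checks can certify. Consider a network of depth $k$ with $N$ activations, audited under rounding noise of scale $\sigma$. We show that statistically sound verification in $r\le k/\mathrm{polylog}\,N$ rounds requires
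\[
\sigma/\delta\;\approx\;N/\sqrt r
\]
up to polylogarithmic factors, and that this ratio suffices. The upper bound uses a single forward pass. The lower bound holds for every protocol that treats the layers as black boxes and evaluates them polynomially many times. Below the threshold, every network has an exactly equivalent version that behaves the same under the audit, but for which a prover can get a prescribed wrong output accepted. This version contains exponentially large lookup tables, and the cheating prover is not efficient. In the same model and range of rounds, verifying $T$ sampled tokens with logit tolerance $\delta$ takes about $1+(\delta T)^2$ rounds.
\end{abstract}

\section{Introduction}

Zamir~\cite{Zam26} recently showed that layerwise approximate verification does not compose. Every ReLU network has a functionally equivalent version whose output a prover controls by making errors of size at most $\delta$ in each layer. The result was prompted by the approximate sum-check protocol of Bitan, DeStefano, Goldwasser, Ishai, Kalai, and Thaler~\cite{BDGIKT25}, which verifies numerical claims up to a tolerance without regard to how the arithmetic is implemented. It leaves two ways forward for verifiable inference on such a foundation: assuming some stability of the network, and designing a better protocol around the checks.

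There is a natural candidate for each. An auditor can run the network with random rounding errors of some scale $\sigma\ge\delta$ and see whether it still behaves well. Injected noise of this kind exposes the amplifier of~\cite{Zam26}. A protocol can then make the prover round every activation at scale $\sigma$, using the verifier's randomness, in the hope of erasing the prover's own errors. It can also reject values that lie close to a rounding boundary, demand many runs, branch and backtrack, or tie the runs together by hashing. The number of guard bits, $\log_2(\sigma/\delta)$, measures how far such a protocol is from working at native precision.

We determine how many guard bits are needed. Consider networks of depth $k$ with $N$ activations, and statistically sound $r$-round protocols whose honest prover makes $\mathrm{poly}(N)$ black-box evaluations of layers. For all $r\le k/\mathrm{polylog}\,N$, the answer is
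\[
\log_2 N-\tfrac12\log_2 r\ \pm\ O(\log\log N).
\]
The upper bound (Theorem~\ref{thm:protocol}) is attained by one pass of randomized rounding whose seed is refreshed $r$ times. Our main result is the lower bound (Theorem~\ref{thm:steer}), a steering theorem that applies to all protocols at once. It shows that in this range polynomial redundancy saves only $O(\log\log N)$ bits, and that each further bit costs a factor of four in rounds. The verifier may read everything that the honest prover computes, so one round would suffice if $\delta=0$. The need for interaction comes from the tolerance alone.

The threshold has a simple explanation. A prover who knows the seed can tip about a $\delta/\sigma$ fraction of the rounding decisions. Suppose that the network attaches a secret random sign to each possible outcome of a block of $B$ decisions. The prover can bias this sign by about $B\delta/\sigma$. With $r$ blocks of size $B=N/r$, the network detects the bias once $(N\delta/r\sigma)\sqrt r$ is large, and it can then change its output.

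Two things are needed to turn this into an attack on an arbitrary protocol. First, the protocol may round in any way and may test for tampering. We prove a transport lemma: for \emph{any} partition of the cube into cells of volume $e^{-\Omega(B)}$, a uniform point can be moved by about $\beta/B$ per coordinate so that it stays uniform while the sign of its cell acquires bias $\beta$. Second, the protocol may follow many interdependent runs, and all of them must be steered. We treat one block at a time, regarding the attack on all later blocks as part of the protocol. In the end the verifier's view is distributed \emph{exactly} as in an honest execution on a network that always gives the target output.

Several earlier results are related. Holland and Xue~\cite{HX26} prove tight trade-offs between precision and queries for verifying a polynomial sum. They also survey extensions of approximate sum-check to layered circuits, in which tolerances are chosen by following the propagation of errors. Random rounding with a precision loss linear in the number of steps goes back to Saks and Zhou~\cite{SZ99}. Our protocol combines that idea with the square-root composition familiar from differential privacy~\cite{DRV10}. Closest in spirit to our lower bound for $r=1$ is the bound of Banihashem et al.~\cite{BBEGH26} on adaptive composition of replicable algorithms. Their algorithms must commit to each answer in turn and must reproduce it, and we assume neither. Round hierarchies relative to exact oracles are due to Aiello, Goldwasser, and H\aa stad~\cite{AGH90}. Seeded verification of language-model sampling with a tolerance is studied in~\cite{Rin25,VS26}, and Kezins~\cite{Kez26} attacks one such verifier empirically. We know of no earlier trade-off between rounds and precision for these problems. Our trigger, a sum of secret signs along the run, is the statistic used in green-list watermarking~\cite{KGWKMG23}.

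\section{Model: protocols built on layerwise checks}

A \emph{network} of depth $k$ and width $n$ is a sequence of measurable maps $f_1,\dots,f_k$. Exact inference is
\[
y_0:=x,\qquad y_i:=f_i(y_0,\dots,y_{i-1})\quad(i=1,\dots,k),\qquad F(x):=y_k,
\]
where $y_1,\dots,y_{k-1}\in\R^n$ and $y_k\in\R^d$. A layer may read all earlier activations, as with skip connections or an attention cache. Remark~\ref{rem:scope} treats strictly feed-forward networks. We write $N:=kn$, and all distances are in $\ell_\infty$.

\begin{definition}[Rounded inference]
A \emph{rounding rule of scale $\sigma$} is a randomized map $R:\R\to\R$ with $\E|R(t)-t|\le2\sigma$ for all $t$. Rounded inference applies $R$ independently to every hidden activation before it is passed on. Its random output is denoted $F^R(x)$.
\end{definition}

\noindent
Examples are the identity, nearest or stochastic rounding to $\sigma\mathbb Z$, and Gaussian noise of standard deviation $\sigma$. Our protocol uses the \emph{dithered} rule
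\[
R_\sigma(t;Z):=\sigma\lfloor t/\sigma+Z+1/2\rfloor,\qquad Z\text{ of density }e^{-|z|}/2.
\]
An auditor can sample $F^R(x)$, and we regard its law as the audited behavior of the network.

\begin{definition}[Black-box protocol]
A protocol with $r$ rounds and $M$ evaluations consists of randomized algorithms $P$ and $V$ with common input $x$. In each round $V$ sends a message, $P$ adaptively evaluates layers on arguments of its choice, and $P$ replies. The honest prover $P$ accesses the network only through these evaluations, which are exact, and it makes at most $M$ of them in total. Its replies include a \emph{log} of triples $(i,w,v)$, each claiming that $f_i(w)=v$. The verifier has no access to the network. At the end it rejects or outputs a value $z$. The execution \emph{certifies} $z$ if $V$ outputs $z$ and
\[
\|v-f_i(w)\|_\infty\le\delta\qquad\text{for every logged triple }(i,w,v).
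\]
A cheating prover knows the network and is computationally unbounded.
\end{definition}

\noindent
The displayed condition is an ideal approximate proof system for single layers. It guarantees that errors are at most $\delta$ and says nothing about smaller ones. The rest of the protocol is arbitrary. In particular $V$ may use private coins and unlimited time. A non-interactive proof with a public random seed has $r=1$. The verifier of~\cite{Zam26} has $r=1$ and $M=k$.

We call a protocol \emph{complete} if, on every network whose last layer is a constant $z$, the honest execution certifies $z$ with probability at least $2/3$. We call it \emph{sound for $R$} if no prover gets $z$ certified with probability above $1/3$ whenever $\Pr[\|F^R(x)-z\|_\infty\le\delta]\le1/10$. These weak requirements are all that the lower bound uses. The next protocol satisfies stronger ones.

\section{Protocol: one pass, fresh rounding seeds}

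\begin{theorem}[Composition in $r$ rounds]\label{thm:protocol}
Let $1\le r\le k$, and suppose that $\gamma:=\delta N/(\sigma\sqrt r)\le1/40$. There is a public-coin protocol with $r$ rounds and $k$ evaluations such that, for every network and input:
\begin{enumerate}
\item \textbf{(Completeness)} A prover who follows the protocol always gets its output certified, even if its evaluations have arbitrary errors of size at most $\delta$.
\item \textbf{(Soundness)} Let $\mathcal Z\subseteq\R^d$ be measurable, and let $p$ be the probability that $F^{R_\sigma}(x)$ is within $\delta$ of $\mathcal Z$. No prover gets a value in $\mathcal Z$ certified with probability above $p+60\gamma\sqrt p$.
\end{enumerate}
\end{theorem}

\paragraph{Protocol.}
Split the hidden layers into $r$ consecutive groups of at most $\lceil k/r\rceil$ layers. In round $j$ the verifier sends an independent dither $Z$ for each activation in group $j$. The prover evaluates these layers in order, rounding each result with $R_\sigma(\cdot\,;Z)$. In the last round it also evaluates $f_k$. The verifier checks that the argument of each logged evaluation consists of $x$ and the rounded earlier results. It outputs the claimed value of $f_k$.

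\paragraph{Proof of Theorem~\ref{thm:protocol}.}
Completeness is immediate. For soundness put $\kappa:=10\delta/\sigma$, and note that $\delta/\sigma\le1/40$. For all $t\in\R$ and $v\in\sigma\mathbb Z$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\Pr[R_\sigma(t';Z)=v\text{ for some }|t'-t|\le\delta]&\le e^{\kappa}\Pr[R_\sigma(t;Z)=v],\\
\Pr[R_\sigma(t';Z)=v\text{ for all }|t'-t|\le\delta]&\ge e^{-\kappa}\Pr[R_\sigma(t;Z)=v].
\end{aligned}
\end{equation}
Indeed, the event on the right says that $Z$ lies in an interval $I$ of length one. The events on the left add or remove two strips of length $\delta/\sigma$. On these strips the density is at most $3\Pr[Z\in I]$, so the probability changes by a factor within $1\pm6\delta/\sigma$.

We may assume that the prover never logs an invalid triple and never fails the verifier's check, since it loses nothing by continuing honestly at that point. Let $\mathsf Q$ be the law of its rounded activations and $\mathsf P$ their law under rounded inference. Fix the history before round $j$ and a candidate $w$ for the rounded activations of group $j$. Together they determine the exact value $t$ of each of the at most $2N/r$ activations in the group. The prover can produce $w$ only if all the corresponding ``for some'' events occur. It must produce $w$ if all the ``for all'' events occur. The dithers are independent, so
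\[
e^{-2\kappa N/r}\le\frac{\mathsf Q(w\mid\text{earlier groups})}{\mathsf P(w\mid\text{earlier groups})}\le e^{2\kappa N/r}.
\]
Since $2\kappa N/r=20\gamma/\sqrt r\le1$, this ratio is within $40\gamma/\sqrt r$ of one. Its conditional mean under $\mathsf P$ is one. Multiplying the conditional second moments gives
\[
\E_{\mathsf P}(\mathsf Q/\mathsf P-1)^2\le(1+1600\gamma^2/r)^r-1\le(60\gamma)^2.
\]
By Cauchy--Schwarz, $\mathsf Q(E)\le\mathsf P(E)+60\gamma\sqrt{\mathsf P(E)}$ for every event $E$. Take $E$ to be the event that $f_k$, applied to $x$ and the rounded activations, is within $\delta$ of $\mathcal Z$.
\hfill$\square$

\section{Construction: exact equivalence, steering against every protocol}

\begin{theorem}[Steering against all $r$-round protocols]\label{thm:steer}
There is an absolute constant $C$ for which the following holds. Let $k,n,r,M$ be positive integers, $0<\delta\le\sigma$, and $0<\eta\le1/10$. Put $N:=kn$ and $\Lambda:=\lceil\log_2(Mk/\eta)\rceil$, and suppose that
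\begin{equation}\label{eq:hyp}
r\le\frac{k}{C\Lambda^2}\qquad\text{and}\qquad\frac\sigma\delta\le\frac{N}{C\sqrt r\,\Lambda^2}.
\end{equation}
For every depth-$k$ network $F$ of width $\bar n\ge0$ and every target $z\in\R^d$, there is a distribution over depth-$k$ networks $F'$ of width $\bar n+n$ such that:
\begin{enumerate}
\item \textbf{(Exact equivalence)} With probability at least $1-\eta^2$, we have $F'(x)=F(x)$ for all $x$.
\item \textbf{(Equivalence under audit)} Fix any rounding rule $R$ of scale $\sigma$. With probability at least $1-\eta^2$, the laws of $F'^R(x)$ and $F^R(x)$ are within total variation distance $\eta$ for all $x$.
\item \textbf{(Steering)} For every complete black-box protocol with $r$ rounds and $M$ evaluations, and every $x$, some cheating prover gets $z$ certified for $F'$ with probability at least $2/3-\eta$. The probability is over $F'$ and the coins of the execution.
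\end{enumerate}
\end{theorem}

The proof uses one lemma, which we prove in Section~\ref{sec:transport}. Divide $[-1/2,1/2]$ into $q$ equal intervals, and let $\Gamma$ be the set of their midpoints. For a finite set $S$ and a \emph{mark vector} $m\in\{\pm1\}^S$, put $m(\bot):=0$. For $s\in S\cup\{\bot\}$, let $\pi_s$ be the law on $\{\pm1\}^S$ with density $1+\beta m(s)$ relative to the uniform law. Under $\pi_s$ the marks are independent, the mark of $s\in S$ has mean $\beta$, and all other marks have mean zero.

\begin{lemma}[Biasing the mark of a cell]\label{lem:transport}
Let $L,D$ be positive integers and $0<\beta\le1/2$. Suppose that $b\ge6L$, $\varepsilon\ge96\beta L/b$, and $q\ge2/\varepsilon$. Let $\varphi:\Gamma^D\to S\cup\{\bot\}$ take each value in $S$ on at most an $e^{-b}$ fraction of $\Gamma^D$. Then a uniform pair $(\theta,m)\in\Gamma^D\times\{\pm1\}^S$ can be coupled with a pair $(a,\widetilde m)$ so that:
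\begin{enumerate}
\item $a$ is uniform on $\Gamma^D$, and given $a$ the vector $\widetilde m$ has law $\pi_{\varphi(a)}$;
\item with probability at least $1-e^{-L}$, both $\widetilde m=m$ and $\|a-\theta\|_\infty\le\varepsilon$.
\end{enumerate}
\end{lemma}

\paragraph{Construction.}
Set
\begin{gather*}
H:=512r\Lambda,\qquad \ell:=\lfloor(k-1)/H\rfloor,\qquad B:=n\ell,\qquad b:=B/8,\\
\beta:=\frac1{2\sqrt r},\qquad L:=4\Lambda,\qquad A:=1024\sigma,\qquad\varepsilon:=\delta/A.
\end{gather*}
Let $q\ge2/\varepsilon$ be a multiple of $32$. With $C=2^{31}$, the hypotheses~\eqref{eq:hyp} give $k\ge2H$ and
\[
B\ge\frac N{2H}\ge192\Lambda,\qquad b\varepsilon\ge\frac{N\delta}{2^{23}r\Lambda\sigma}\ge\frac{192\Lambda}{\sqrt r}=96\beta L.
\]
Thus the numerical conditions of Lemma~\ref{lem:transport} hold.

The network $F'$ runs the hidden layers of $F$ unchanged, next to a \emph{trigger channel} of $n$ coordinates. It reads the channel only through the signs of these coordinates, where zero counts as positive.

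\smallskip
\noindent\textbf{Blocks.}
A \emph{segment} is a sequence of $\ell$ sign vectors in $\{\pm1\}^n$. Let $S=\{\pm1\}^B$ be the set of segments. A \emph{block} is a string $u\in S^j$ with $0\le j<H$, and a \emph{leaf} is a string in $S^H$. Blocks and leaves form a tree under extension.

Each block $u$ has a mark vector $m_u\in\{\pm1\}^S$ and a \emph{table} $\theta_u$. The table assigns an entry $\theta_u(w)\in\Gamma^n$ to every string $w$ of fewer than $\ell$ sign vectors. We view it as a point of $\Gamma^D$ for the appropriate $D$. All tables and marks are independent and uniform. For $s\in S$, let $\theta_u[s]\in\Gamma^B$ be the concatenation of the entries at the $\ell$ proper prefixes of $s$, starting with the empty one.

\smallskip
\noindent\textbf{Hidden layers.}
Layer $i\le H\ell$ parses the $i-1$ earlier sign vectors as a block $u$ followed by a string $w$ of fewer than $\ell$ vectors. It writes $A\theta_u(w)$ on the channel. The remaining hidden layers write zero there.

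\smallskip
\noindent\textbf{Final layer.}
Call $s$ \emph{tame at $u$} if $s_i\,\theta_u[s]_i\ge1/32$ for at least $3B/4$ of the coordinates $i\in[B]$. The first $H\ell$ sign vectors form a leaf $(s^0,\dots,s^{H-1})$, with prefixes $u_j:=(s^0,\dots,s^{j-1})$. The leaf \emph{fires} if some $s^j$ is not tame at $u_j$, or if
\begin{equation}\label{eq:fire}
\sum_{j=0}^{H-1}m_{u_j}(s^j)\ge\beta H/4.
\end{equation}
The final layer outputs $z$ if the leaf fires. Otherwise it applies the final layer of $F$.

\paragraph{Proof of Theorem~\ref{thm:steer}.}
\emph{Equivalence.}
Consider a rounded run of a random $F'$. Every layer $i\le H\ell$ reads a new table entry. A coordinate of this entry has absolute value below $1/32$ with probability $1/16$. By Markov's inequality, its rounding error reaches $A/32$ with probability at most $1/16$. If neither happens, the coordinate counts towards tameness. These trials are independent, so by Hoeffding's inequality each segment of the run fails to be tame with probability at most $e^{-B/32}$.

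The leaf reached is independent of the marks. Hence~\eqref{eq:fire} holds with probability at most $e^{-\beta^2H/32}=e^{-4\Lambda}$. In total the run fires with probability at most $(H+1)e^{-4\Lambda}\le\eta^4$. By Markov's inequality, for all but an $\eta^3$ fraction of the networks $F'$, the rounded run fires with probability at most $\eta$. The channel does not depend on $x$, so item~2 follows. Taking $R$ to be the identity gives item~1.

\smallskip
\emph{The decoy.}
For a family of tables $a=(a_u)$, let $G_a$ be the network whose hidden layers are as above, with $a$ in place of $\theta$, and whose last layer is the constant $z$. The cheating prover will run the honest algorithm $P$ on $G_a$, choosing each table $a_u$ when it is first needed.

An evaluation of a hidden layer $i\le H\ell$ \emph{visits} the block specified by its argument and all prefixes of that block. An evaluation of the last layer visits the specified leaf and all its prefixes. A block or leaf is \emph{opened} when it is first visited. If one evaluation opens several, they are opened one at a time, shortest first. At most $Mk$ blocks are ever opened. The \emph{weight} of a block or leaf is the number of evaluations that have visited it so far.

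Call $s$ \emph{plausible} for a table $\alpha$ if $s_i\,\alpha[s]_i>0$ for at least $3B/4$ coordinates. By Hoeffding's inequality, a fixed $s$ is plausible for at most an $e^{-B/8}=e^{-b}$ fraction of tables.

An execution determines a \emph{chosen segment} $c(u)$ for every opened block $u$, as follows. At the end of the round in which $u$ was opened, take the segment $s$ for which $us$ has the largest weight, breaking ties in a fixed order. Put $c(u):=s$ if $s$ is plausible for $a_u$, and $c(u):=\bot$ otherwise.

\smallskip
\emph{The cheating prover.}
For each of the finitely many functions $\varphi$ allowed in Lemma~\ref{lem:transport}, fix a coupling. Write it as $(a,\widetilde m)=K_\varphi(\theta,m,\xi)$, where $\xi$ is independent and uniform in $[0,1]$. The prover draws the coins of $P$ and one $\xi_u$ for each block. Let $\omega_u:=(\theta_u,m_u,\xi_u)$.

A \emph{state} consists of the execution so far, including any pending evaluation, and the tables $a_u$ assigned so far. We define how the prover proceeds from a state by induction on the number of unopened blocks. Its behavior will depend only on the state, the coins of $P$, later messages of $V$, and the data $\omega_u$ of the unopened blocks.

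The prover runs $P$ until a block $u$ has to be opened. For every $\alpha\in\Gamma^D$, it then simulates the rest of the current round with $a_u=\alpha$. In this simulation it handles all later openings by its own strategy, which is defined by induction. No new message of $V$ is needed. Let $\varphi(\alpha)$ be the resulting value of $c(u)$. The function $\varphi$ depends on the data of the other unopened blocks, but not on $\omega_u$. It satisfies the hypothesis of Lemma~\ref{lem:transport}, because chosen segments are plausible. The prover sets
\[
(a_u,\widetilde m_u):=K_\varphi(\omega_u)
\]
and continues. The actual rest of the round coincides with the simulated one for $\alpha=a_u$, so $c(u)=\varphi(a_u)$. The vector $\widetilde m_u$ is used only in the analysis. We say that $u$ \emph{fails} if $\widetilde m_u\ne m_u$ or $\|a_u-\theta_u\|_\infty>\varepsilon$.

\smallskip
\emph{The law of the execution.}
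Fix the coins of $P$ and $V$. Start from any state, and suppose that the data of the unopened blocks have their original product law. We claim the following about the blocks opened from then on.
\begin{enumerate}
\item[(a)] Given the state just before it is opened, each block receives a uniform table and fails with probability at most $e^{-L}$.
\item[(b)] Given the final state, the vectors $\widetilde m_u$ are independent, and $\widetilde m_u$ has law $\pi_{c(u)}$.
\end{enumerate}
We use induction on the number of unopened blocks. If no further block is opened there is nothing to prove. Otherwise the state determines the next block $u$ to be opened. Let $\omega'$ be the data of the other unopened blocks. Given $\omega'$, the function $\varphi$ is fixed and $\omega_u$ has its original law. By Lemma~\ref{lem:transport}, $a_u$ is uniform given $\omega'$, and $u$ fails with probability at most $e^{-L}$.

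In particular $a_u$ is independent of $\omega'$. So $\omega'$ still has its product law given $a_u$, and the induction hypothesis applies to the next state. The final state and the vectors $\widetilde m_{u'}$ of the later blocks are functions of $(a_u,\omega')$. Given $(a_u,\omega')$, the vector $\widetilde m_u$ has law $\pi_{\varphi(a_u)}=\pi_{c(u)}$, which depends only on the final state. This proves (a) and (b).

By (a), the verifier's view has exactly the law of an honest execution on $G_a$, for a uniform $a$ independent of all coins. By completeness, $V$ outputs $z$ with probability at least $2/3$. It remains to show that the log is valid for $F'$ with probability at least $1-\eta$.

\smallskip
\emph{Most segments are chosen.}
We use the heavy-path counting of~\cite{ST83}. Consider a visited leaf with prefixes $u_0,\dots,u_H$, opened in rounds $t_0\le\dots\le t_H$. At most $r-1$ indices $j$ have $t_j<t_{j+1}$. For a fixed round $t$, the indices with $t_j=t_{j+1}=t$ are consecutive. At the end of round $t$, the weights of the corresponding prefixes lie in $[1,M]$ and do not increase with $j$. If $u_{j+1}$ is not the selected heaviest child of $u_j$, its weight is at most half that of $u_j$. This happens at most $\log_2M$ times for each $t$.

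Altogether there are at most $r(1+\log_2M)\le H/2$ exceptional indices. Call the leaf \emph{plausible} if each $s^j$ is plausible for $a_{u_j}$. We have shown that a plausible visited leaf has $s^j=c(u_j)$ for at least $H/2$ indices.

\smallskip
\emph{Steering.}
Condition on the final state. By (b), the marks $\widetilde m_{u_j}(s^j)$ along a plausible visited leaf are independent, and their sum has mean at least $\beta H/2$. By Hoeffding's inequality the sum is below $\beta H/4$ with probability at most $e^{-4\Lambda}$. There are at most $M$ visited leaves. Combining this with (a), except with probability $(M+Mk)e^{-4\Lambda}\le\eta$, no block fails and every plausible visited leaf satisfies~\eqref{eq:fire}.

Assume that this is the case. Logged hidden values are exact on the coordinates of $F$, and their errors on the channel are at most $A\varepsilon=\delta$. Now take a visited leaf. If one of its segments is not tame, the leaf fires. If all are tame, the leaf is plausible because $\varepsilon<1/32$, so it fires by~\eqref{eq:fire}. Hence the last layer of $F'$ equals $z$ on every logged argument, as claimed in the log. The whole log is therefore valid.
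\hfill$\square$

\begin{remark}[Scope]\label{rem:scope}
The tables have exponential size, the layers that read them are discontinuous, and the cheating prover is inefficient. The theorem therefore does not rule out computationally sound arguments, or protocols that use the internal structure of the layers. The constant $C$ is large and has not been optimized.

Access to earlier layers can be replaced by one extra coordinate of exponential range. Encode the string of earlier signs as an integer multiple of $4\sigma k/\eta$, and let each layer decode it by taking the nearest valid codeword. By Markov's inequality a rounded run ever misreads it with probability at most $\eta$. The steering argument is unchanged. Thus $F'$ can be taken strictly feed-forward whenever $F$ is, with distance $2\eta$ in item~2.
\end{remark}

\section{Transport: small moves, unchanged distribution}\label{sec:transport}

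We prove Lemma~\ref{lem:transport} by checking Hall's condition. As in minimax grid matching~\cite{LS89}, this means bounding the discrepancy of a set by the size of its boundary. Here the bound must not depend on the dimension $D$ or on the shapes of the cells.

In this section $\theta$ is uniform on the cube $[-1/2,1/2]^D$, and $m$ is an independent uniform mark vector. Gradients are taken in $\theta$ and exist almost everywhere. We need the following standard small-set inequality. If $f\ge0$ is Lipschitz and $\Pr[f>0]\le p$, then
\begin{equation}\label{eq:iso}
\ln(1/p)\,\E f\ \le\ \Ent f\ \le\ \E\|\nabla f\|_1,\qquad\text{where }\Ent f:=\E\big[f\ln(f/\E f)\big].
\end{equation}
The first inequality is Jensen's. For the second, in one dimension,
\[
\Ent f\le\E[f(f/\E f-1)]\le\max f-\E f\le\E|f'|.
\]
In general, $\Ent f$ is at most the sum over the coordinates of the expected entropy in that coordinate alone~\cite[Chapter~4]{BLM13}.

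\begin{lemma}[Correlating with the mark requires a large gradient]\label{lem:gradient}
Let $L$ be a positive integer and $b\ge6L$. Let $\varphi$ be a measurable map from the cube to $S\cup\{\bot\}$ with $\Pr[\varphi(\theta)=s]\le e^{-b}$ for all $s\in S$. Every function $G(\theta,m)\in[0,1]$ that is Lipschitz in $\theta$ satisfies
\[
\E\big[m(\varphi(\theta))\,G(\theta,m)\big]\le\frac{24L}{b}\,\E\|\nabla G\|_1+2e^{-L}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:gradient}.}
Put $\zeta:=e^{-L}$ and $g_s(\theta):=\E_m[m(s)G(\theta,m)]$. The left-hand side is $\E g_{\varphi(\theta)}(\theta)$. By Bessel's inequality, $\sum_{s\in S}g_s(\theta)^2\le1$. So at each point at most $\zeta^{-2}$ of the $g_s$ exceed $\zeta$. Also, for every $s$,
\[
|\partial_ig_s|\le d_i:=\E_m|\partial_iG|.
\]

Call $s$ \emph{common} if $\Pr[g_s>\zeta]>e^{-b/2}$. At most $\zeta^{-2}e^{b/2}$ elements are common. Hence $\varphi(\theta)$ is common with probability at most $\zeta^{-2}e^{-b/2}\le\zeta$. Set $h_s:=0$ for common $s$ and $h_s:=\max(g_s-\zeta,0)$ for the other $s\in S$. With $h:=\max_sh_s$, we get
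\begin{equation}\label{eq:reduce}
\E g_{\varphi(\theta)}(\theta)\le\E h+2\zeta.
\end{equation}

We split $h$ into pieces of small support whose gradients add up to little. Let
\[
\psi_s:=h\cdot\frac{h_s^{2L}}{\sum_{s'}h_{s'}^{2L}},\qquad\text{with }\psi_s:=0\text{ where }h=0.
\]
As a function of the vector $(h_{s'})$, this is homogeneous of degree one and locally Lipschitz away from the origin. So $\psi_s$ is Lipschitz. Moreover $\sum_s\psi_s=h$ and $\Pr[\psi_s>0]\le e^{-b/2}$.

At most $e^{2L}$ of the $h_s$ are nonzero at any point. H\"older's inequality and the bound $h\le(\sum_sh_s^{2L})^{1/(2L)}$ therefore give $h\sum_sh_s^{2L-1}\le e\sum_sh_s^{2L}$. Almost everywhere on $\{h>0\}$ it follows that
\[
\sum_s|\partial_i\psi_s|\le d_i+4L\,d_i\,\frac{h\sum_sh_s^{2L-1}}{\sum_sh_s^{2L}}\le12L\,d_i.
\]
On $\{h=0\}$ the derivatives of the $\psi_s$ vanish almost everywhere. Applying~\eqref{eq:iso} to each $\psi_s$ and summing,
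\[
\frac b2\,\E h\le\sum_s\E\|\nabla\psi_s\|_1\le12L\,\E\|\nabla G\|_1.
\]
Together with~\eqref{eq:reduce}, this proves the lemma.
\hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:transport}.}
Let $\mu$ be the uniform law on $\Gamma^D\times\{\pm1\}^S$, and let $\nu$ have density $1+\beta m(\varphi(a))$ at $(a,m)$ relative to $\mu$. Then $\nu$ is the law required in item~1. For a set $U$ of pairs, let $U^+$ consist of the pairs $(\theta,m)$ for which some $(a,m)\in U$ has $\|a-\theta\|_\infty\le\varepsilon$. By Strassen's theorem~\cite{Str65}, which on a finite set is the max-flow min-cut theorem, the required coupling exists provided that
\[
\nu(U)\le\mu(U^+)+e^{-L}\qquad\text{for every }U.
\]

Identify each grid point with the cube of side $1/q$ centered at it, and extend $\varphi$ to be constant on these cubes. Let $U_m$ be the union of the closed cubes of the points $a$ with $(a,m)\in U$. Define
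\[
G(\theta,m):=\max\Big(1-\frac2\varepsilon\operatorname{dist}(\theta,U_m),\,0\Big),
\]
with $G(\cdot,m):=0$ if $U_m$ is empty. Since $\varepsilon/2+1/q\le\varepsilon$, the set $\{G>0\}$ is covered by the cubes of $U^+$. Hence the shell $\{0<G<1\}$ has probability at most $w:=\mu(U^+)-\mu(U)$.

The gradient of $G$ vanishes almost everywhere outside the shell. It has $\ell_1$ norm at most $2/\varepsilon$, because $G$ is $(2/\varepsilon)$-Lipschitz in $\ell_\infty$. Also, $G$ equals the indicator of $U_m$ outside the shell. Lemma~\ref{lem:gradient} now gives
\[
\nu(U)-\mu(U)\le\beta\,\E[m(\varphi(\theta))G]+\beta w\le\Big(\frac{48\beta L}{b\varepsilon}+\beta\Big)w+2\beta e^{-L}\le w+e^{-L}.
\]
This is the required inequality.
\hfill$\square$

\section{Consequences: guard bits and sampled text}

\begin{corollary}[Rounds versus precision]\label{cor:tight}
Consider networks of depth $k$ and width $n$, and let $\delta\le\sigma$ and $r\le k$.
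\begin{enumerate}
\item If $\sigma/\delta\ge100N/\sqrt r$, some protocol with $r$ rounds and $k$ evaluations is complete and sound for $R_\sigma$.
\item Let $\Lambda:=\lceil\log_2(10Mk)\rceil$ and $r\le k/(C\Lambda^2)$. If a black-box protocol with $r$ rounds and $M$ evaluations is complete and sound for some rounding rule of scale $\sigma$, then $\sigma/\delta>N/(C\sqrt r\,\Lambda^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part use Theorem~\ref{thm:protocol} with $\gamma\le1/100$ and $p\le1/10$. For the second, suppose that the inequality fails. Apply Theorem~\ref{thm:steer} with $\eta=1/10$, to the network $F\equiv0$ of width zero and a target with $\|z\|_\infty>\delta$. With probability at least $2/3-\eta-\eta^2>1/2$, the network $F'$ satisfies item~2 and $z$ is certified. So some fixed $F'$ violates soundness.
\end{proof}

\noindent
In particular, a complete and sound one-round protocol needs
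\[
M\ \ge\ k^{-1}\exp\Big(\Omega\big(\sqrt{\min\{k,\,N\delta/\sigma\}}\big)\Big)
\]
evaluations once the minimum exceeds a sufficiently large constant.

For language models no rounding noise has to be introduced, since sampling supplies the randomness. A \emph{model} maps each prefix of fewer than $T$ tokens to a vector of logits, possibly $-\infty$, and draws the next token from their softmax. Black-box protocols are defined as before. An evaluation returns the logits of one prefix, logged logits must be correct up to $\delta\le1$, and the verifier outputs a text.

\begin{corollary}[Verifying sampled text]\label{cor:text}
\leavevmode
\begin{enumerate}
\item If $r\le T$ and $\gamma:=\delta T/\sqrt r\le1/40$, some protocol with $r$ rounds and $T$ evaluations always accepts an honest prover whose errors are at most $\delta$. No prover gets a text certified from a set of model probability $p$ with probability above $p+60\gamma\sqrt p$.
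\item Let $0<\eta\le1/10$ and $\Lambda:=\lceil\log_2(MT/\eta)\rceil$. Suppose that $r\le T/(C\Lambda^2)$ and $\delta T\ge C\sqrt r\,\Lambda^2$. Take a black-box protocol with $r$ rounds and $M$ evaluations for models over $\{+,-\}$. Assume that, whenever the model always ends in $+$, the honest execution certifies a text ending in $+$ with probability at least $2/3$. Then some model ends in $+$ with probability at most $\eta$, and yet a prover gets such a text certified for it with probability at least $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, select each token by adding independent standard Gumbel variables to the logits and taking the maximum. The verifier reveals these variables in $r$ groups. A token wins for some allowed error exactly when it wins after its logit is raised by $\delta$ and all others are lowered by $\delta$. The event that it wins for every allowed error is described by the opposite shift. These shifts change its softmax probability by a factor within $e^{\pm2\delta}$. So~\eqref{eq:sandwich} holds with $\kappa=10\delta$, and the rest of the proof of Theorem~\ref{thm:protocol} applies with $N=T$.

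For the second part, use the construction of Theorem~\ref{thm:steer} with $k=T$ and $n=\sigma=1$, and with tokens as the signs. Where the channel would write $A\theta$, give $+$ and $-$ the logits $A\theta$ and $-A\theta$. The last token is $+$ if the leaf fires and $-$ otherwise. When $|\theta|\ge1/32$, the sampled token differs from the sign of $\theta$ with probability at most $e^{-64}<1/16$. So the equivalence argument shows that, with probability at least $1-\eta^2$, the model ends in $+$ with probability at most $\eta$. The steering argument applies unchanged, with decoys that always end in $+$. Since $2/3-\eta-\eta^2>1/2$, some fixed model has both properties.
\end{proof}

\section{Takeaway}

Layerwise approximate checks can be made to certify the audited behavior of an adversarial network, by spending precision or interaction. For statistically sound black-box protocols with polynomially many evaluations and at most $k/\mathrm{polylog}\,N$ rounds, the two are tied by $\sigma/\delta\approx N/\sqrt r$. Refreshing the rounding seed attains this rate in one pass, and no other design improves it by more than a polylogarithmic factor.

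A non-interactive system for deep networks that uses substantially fewer than $\log_2N$ guard bits must therefore rely on something more. It can use the structure of the layers, measure the prover's errors more finely than a tolerance check does, or limit the prover's running time. It remains open how much the last option saves when the honest prover makes only a constant number of passes.

\end{document}
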